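# Nearly Tight Bounds for Belief-Robust Information Elicitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer pays a seller for one of $n$ possible answers and checks the answer against an outcome that takes $k$ values. The robustness level of this problem is the largest disagreement about the probabilities under which some payment scheme is still truthful. Zohar and Rosenschein bounded it by a margin between the two answers that are hardest to tell apart, and observed that payments need not attain this margin.

We nearly determine how much of the margin can be lost when disagreement is measured in their $L_\infty$ norm or in the $L_1$ norm. In every problem the robustness level is within a factor $O(\sqrt{\log n\cdot\log\min\{n,k\}\cdot\log\log n})$ of the margin. Whenever $k\ge(\log n)^4$, some problems lose a factor $\Omega(\sqrt{\log n\cdot\log\min\{n,k\}})$. The guarantee follows from a covariance inequality for Markov chains that need not be reversible.

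## 1 Introduction

A proper scoring rule lets a buyer pay for information that she can only check statistically. To set the payments, she must know what the seller will believe after learning each possible answer. In practice she has only an estimate, and a seller whose beliefs differ from it may profit by lying.

Zohar and Rosenschein [1] asked how large this difference may be. They defined the *robustness level* of an elicitation problem and showed how to compute it for a given instance. They also bounded it from above by considering two answers at a time. A converse to that bound would say that whenever the answers can be told apart reliably, the seller can be paid to reveal them reliably. We prove such a converse, with nearly the best possible loss.

### 1.1 An Example Scenario

Dana owns a wind turbine with $m$ components, and hires an engineer, Eli, to tell her which of them are worn. There are $n=2^m$ possible reports. Her only check is the next fault code that the turbine logs, which takes one of $k$ values. Dana estimates the probabilities of these codes from the manufacturer's data, while Eli relies on his own experience.

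Suppose that for any two reports, Dana can design a bet on the fault code that separates them, even if Eli's probabilities are off by almost $\delta$. She needs one contract that covers all $2^m$ reports. How much error can that contract tolerate?

### 1.2 Pairwise Bets vs. Payment Schemes

A contract assigns a payment vector $u_x$ to each report $x$. The bet that it offers between $x$ and $y$ is $u_x-u_y$, so the bets must sum to zero around every cycle of reports. Dana cannot choose them separately.

For Euclidean errors this restriction costs only a constant factor, because a classical scoring rule aligns all the bets at once. Errors in probabilities are more often bounded entry by entry, as in [1], or in total variation. Converting either bound to a Euclidean one costs a factor of $\sqrt k$.

### 1.3 Contribution

We prove the following for both the $L_\infty$ and the $L_1$ norm.

1. Every problem has a payment scheme that loses a factor of at most $O(\sqrt{\log n\cdot\log\min\{n,k\}\cdot\log\log n})$ relative to the pairwise margin. No assumption is made about the distribution.
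2. For every $k\ge(\log n)^4$ this is optimal up to the factor $\sqrt{\log\log n}$.

If Dana's turbine has polynomially many fault codes, she therefore loses a factor $O(\sqrt m\log m)$. With $m^4$ codes, a loss of $\Omega(\sqrt{m\log m})$ can be unavoidable.

### 1.4 Structure of the paper

Section 2 covers earlier work and notation. Section 3 gives the model and the main theorem. Section 4 derives the guarantee from an inequality about Markov chains, which is proved in Section 5 and the appendix. Section 6 constructs the hard problems, and Section 7 concludes.

## 2 Background

### 2.1 Related Work

Proper scoring rules [2] underlie both the model of [1] and peer prediction [3]. The partitions of beliefs that payments can induce are the power diagrams [4, 5], and these can be recognized by linear programming [6]. Frongillo and Witkowski [5] use this geometry to optimize robustness against Euclidean errors in the posteriors. For the norms studied here, the best general guarantee we know of in the literature is the one that comparison with the Euclidean norm gives (Remark 1).

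We start from a familiar kind of duality: suitable payments exist unless some pattern of lies is undetectable, as in the work of Rochet [7] and Rahman [8].

The resulting question is close to the localization of electrical flows. Schild, Rao and Srivastava [9] bounded the spectral norm of the entrywise absolute transfer current matrix by $O(\log^2 n)$. Gurel-Gurevich, Nachmias and Sachdeva [10] improved this to the optimal $O(\log n)$. For reversible chains, their theorem gives an $O(\log n)$ bound on the covariance studied below. We need to treat irreversible chains, and to go below $\log n$ when $k$ is small.

Several of our tools come from elsewhere. Entropy controls the influence of a single step of a random walk in [11], and plays a similar role in [10]. Forward and backward martingales are paired in [12, 13]. Our Lemma 4 is a Carleson-type estimate, proved by the Bellman function method [14]. What we add is a second entropy budget, of size $\log k$, and a decomposition that uses both budgets without reversibility.

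### 2.2 Markov Chains and Entropy

Logarithms are natural, and $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. Throughout, $n,k\ge2$ and

$$\kappa=\log\min\{n,k\},\qquad \Phi(n,k)=\sqrt{\kappa\,\log n\,\log\Big(2+\frac{\log n}{\kappa}\Big)}.$$

Let $(Z_\tau)$ be a stationary irreducible finite Markov chain with stationary law $\nu$. A vector-valued function $e$ of its transitions is a *forward difference* if $E[e(Z_0,Z_1)\mid Z_0]=0$. A function $w$ is a *backward difference* if $E[w(Z_0,Z_1)\mid Z_1]=0$. Reversing time exchanges the two notions. We write

$$M_t=\sum_{\tau=0}^{t-1}e(Z_\tau,Z_{\tau+1}),\qquad W_t=\sum_{\tau=0}^{t-1}w(Z_\tau,Z_{\tau+1}),\qquad \operatorname{Cov}(e,w)=\lim_{t\to\infty}\frac{E\langle M_t,W_t\rangle}{t}.$$

We use the following standard facts [15]. The limit exists. If regeneration times of rate $\beta$ cut the trajectory into i.i.d. cycles whose length has finite variance, then

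$$\operatorname{Cov}(e,w)=\beta\,E\langle M_{\rm cycle},W_{\rm cycle}\rangle.\tag{1}$$

The visits to a state $x$ are such times. Their cycles have mean length $1/\nu_x$ and contain $\nu_y/\nu_x$ visits to $y$ on average.

We also use the basic properties of entropy $H$, mutual information $I$ and relative entropy KL [16], including $\mathrm{KL}(p\|q)\ge\sum_\omega(\sqrt{p_\omega}-\sqrt{q_\omega})^2$.

## 3 The Robust Elicitation Scenario

The seller learns an answer $x\in X$, and the buyer later observes an outcome $\omega\in\Omega$, where $|X|=n$ and $|\Omega|=k$. A *problem* is the buyer's joint distribution $p$ on $\Omega\times X$. Its columns are $p_x=(p_{\omega,x})_\omega$. A *payment scheme* gives a vector $u_x\in\mathbb R^\Omega$ for each report. The norm $\|\cdot\|$ is either $L_\infty$ or $L_1$.

***Definition* 1.** *A scheme is $\epsilon$-robust if every joint distribution $q$ with $\max_x\|q_x-p_x\|\le\epsilon$ satisfies*

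$$\langle u_x-u_y,\,q_x\rangle>0\qquad\text{for all }x\ne y.$$

*The robustness level $\epsilon^*$ is the supremum of the $\epsilon$ for which such a scheme exists, or $0$ if there is none.*

The model of [1] also requires the seller to participate and to invest effort. Both can be ensured by scaling and shifting a robustly truthful scheme [1, Proposition 3]. For $L_\infty$, our $\epsilon^*$ is therefore the robustness level defined there.

***Definition* 2.** *The pairwise margin of $p$ is*

$$\delta=\min_{x\ne y}\ \min_{0\le t\le1}\|(1-t)p_x-t\,p_y\|.$$

The bound in [1, Proposition 4] corresponds to one particular choice of $t$.

***Proposition* 1.** *Always $\epsilon^*\le\delta$, with equality when $n=2$.*

*Proof.* Take minimizing $x,y,t$, and replace $p_x,p_y$ by $t(p_x+p_y)$ and $(1-t)(p_x+p_y)$. Each column moves by $\delta$, and the two constraints between $x$ and $y$ become contradictory.

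If $n=2$, separate the segment from $p_x$ to $-p_y$ from the open ball of radius $\delta$. This gives $v$ of dual norm $1$ with $\langle v,p_x\rangle\ge\delta$ and $\langle v,p_y\rangle\le-\delta$. Take $u_x=v$ and $u_y=0$. □

***Remark* 1.** Under the spherical rule $u_x=p_x/\|p_x\|_2$, the Euclidean distance from $p_x$ to the hyperplane orthogonal to $u_x-u_y$ is half its distance to $\|p_x\|_2u_y$. Comparing norms gives $\epsilon^*\ge\delta/(2\sqrt k)$.

Our main result is the following.

***Theorem* 1.** *There are absolute constants $c,C>0$ such that, for each of the norms $L_\infty$ and $L_1$:*

*(a) Every problem satisfies $\epsilon^*\ge c\,\delta/\Phi(n,k)$.*

*(b) If $k\ge(\log n)^4$, some problem with $\delta>0$ satisfies $\epsilon^*\le C\,\delta/\sqrt{\kappa\log n}$.*

A scheme with the robustness promised in (a) can be found by the convex program of [1, Section 4.1.2].

## 4 The Existence of Robust Mechanisms

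If Dana has no robust contract, then there is a pattern of small changes in belief and of false reports that she cannot detect. We view this pattern as a Markov chain that moves from the true answer to the reported one. The next proposition limits what such a chain can do.

***Proposition* 2.** *On a chain with at most $n$ states, let $e$ be a forward difference and $w$ a backward difference, both with values in $\mathbb R^k$. Suppose that $\|e(x,y)\|_1\le\lambda_x$ and $\|w(x,y)\|_\infty\le\lambda_y$ for positive weights $\lambda$. Then*

$$|\operatorname{Cov}(e,w)|\lesssim\Phi(n,k)\sum_x\nu_x\lambda_x^2 .$$

*Proof of Theorem 1(a).* Fix $0<\epsilon<\delta$ and suppose that no scheme is $\epsilon$-robust. Let $K_x=\{q\ge0:\|q-p_x\|\le\epsilon\}$.

The functionals $u\mapsto\langle u_x-u_y,q\rangle$, for $x\ne y$ and $q\in K_x$, form a compact set, and no $u$ makes them all positive. Hence zero is a convex combination of them. Since $K_x$ is convex, we may merge the terms that belong to one pair. We obtain numbers $\gamma_{xy}\ge0$ for $x\neq y$, not all zero, and points $q_{xy}\in K_x$ with

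$$\sum_y\gamma_{xy}q_{xy}=\sum_y\gamma_{yx}q_{yx}\qquad\text{for every }x.\tag{2}$$

Each $q_{xy}$ is nonzero, because $\|p_x\|\ge\delta>\epsilon$. Summing the coordinates of (2) shows that $\gamma_{xy}\|q_{xy}\|_1$ is a circulation. The support of $\gamma$ is therefore a disjoint union of strongly connected graphs, and we keep one of them.

Let $Z$ be the chain whose transition probabilities out of $x$ are proportional to $\gamma_{xy}$. Put $\lambda_x=\nu_x^{-1}\sum_y\gamma_{xy}$ and $Q(x,y)=\lambda_xq_{xy}$. Equation (2) says that

$$E[Q(Z_0,Z_1)\mid Z_0=x]=E[Q(Z_0,Z_1)\mid Z_1=x].$$

Call this vector $b_x$. It lies in $\lambda_xK_x$. Then $\sigma(x,y)=Q(x,y)-b_x$ is a forward difference and $\ell(x,y)=Q(x,y)-b_y$ is a backward difference. They satisfy

$$\|\sigma(x,y)\|\le2\epsilon\lambda_x,\qquad \|\ell(x,y)\|\ge\|\lambda_xp_x-\lambda_yp_y\|-\epsilon(\lambda_x+\lambda_y)\ge(\delta-\epsilon)\lambda_y .$$

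For each transition $(x,y)$, choose a vector of dual norm $\lambda_y$ whose product with $\ell(x,y)$ is $\lambda_y\|\ell(x,y)\|$. Subtract its conditional mean given $Z_1$. This gives a backward difference $z$ of dual norm at most $2\lambda_y$, with

$$E\langle\ell,z\rangle\ge(\delta-\epsilon)\sum_x\nu_x\lambda_x^2 .$$

The partial sums of $\sigma$ and $\ell$ differ by the bounded vector $b_{Z_t}-b_{Z_0}$. Backward differences at distinct times are orthogonal, so the partial sums of $z$ have mean square $O(t)$, and

$$\operatorname{Cov}(\sigma,z)=E\langle\ell,z\rangle .$$

For the $L_1$ norm, apply Proposition 2 to $(\sigma/2\epsilon,\ z/2)$. For the $L_\infty$ norm, apply it to $(z/2,\ \sigma/2\epsilon)$ on the reversed chain. In both cases we get $\delta-\epsilon\lesssim\epsilon\,\Phi(n,k)$. Since $\Phi$ is bounded below by a positive constant, $\epsilon\gtrsim\delta/\Phi(n,k)$. □

## 5 The Covariance Inequality

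In this section we prove Proposition 2 with all weights equal to $1$. Appendix A reduces the general case to this one.

We split the covariance into dyadic time scales and charge each scale to two budgets. The first, of size $\log n$, measures how much the chain remembers about one step. The second, of size $O(\kappa)$, measures how much it reveals about which coordinate of $e$ is active.

### 5.1 Splitting into Time Scales

At scale $s$, write $t=2^s$ and $(A,B,C)=(Z_0,Z_t,Z_{2t})$. Define the following functions of two states:

$$\hat M_s(A,B)=t^{-1/2}E[M_t\mid A,B],\qquad \hat W_s(A,B)=t^{-1/2}E[W_t\mid A,B].$$

For a function $f$ of two states, let $f'=f(A,B)$, $f''=f(B,C)$ and $Sf=(f'+f'')/\sqrt2$. The two halves of the trajectory are independent given $A,B,C$. Thus $\hat M_{s+1}(A,C)=E[S\hat M_s\mid A,C]$, and likewise for $\hat W$.

Let $\Psi_s=E\langle M_t,W_t\rangle/t$. A forward difference is orthogonal to everything that precedes it, so

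$$\Psi_{s+1}-\Psi_s=\tfrac12E\langle\hat M_s',\hat W_s''\rangle.\tag{3}$$

Azuma's bound in reverse time and Jensen's inequality give $E[\exp(v\hat W'_{s,\omega})\mid B]\le\exp(v^2/2)$ for all real $v$. Averaging over a centered Gaussian $v$ of variance $1/2$ gives

$$E\big[\exp\big((\hat W'_{s,\omega})^2/4\big)\,\big|\,B\big]\le\sqrt2.\tag{4}$$

Only the first $N=\lceil8\log_2n\rceil$ scales matter.

***Lemma* 1.** $\sum_{s\ge N}|\Psi_{s+1}-\Psi_s|\lesssim1$.

*Proof.* Let $P$ be the transition matrix. Put $f_{xy}=\nu_xP(x,y)$ and $m_\omega=\sum_{f_{xy}>0}|e_\omega(x,y)|$, so that $\sum_\omega m_\omega\le n^2$. For a function $|\psi|\le1$, let $G=\sum_{j<t}P^j\psi$. Since $e$ is a forward difference,

$$E[M_{t,\omega}\psi(B)]=\sum_{x,y}f_{xy}\,e_\omega(x,y)\,(G(y)-G(x)).$$

Let $T$ be the time needed to reach $x$ from $y$. Shifting a sum of $t$ terms by $T$ steps changes it by at most $2T$, so $|G(y)-G(x)|\le2E[T]$. The mean return time to $x$ satisfies $1/\nu_x\ge P(x,y)E[T]$, so $E[T]\le1/f_{xy}$.

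It follows that $\alpha_\omega=E[\hat M'_{s,\omega}\mid B]$ has $E|\alpha_\omega|\le2m_\omega/\sqrt t$. Also $|\alpha_\omega|\le m_\omega\sqrt t$. Hence $(E|\alpha_\omega|^{4/3})^{3/4}\le2m_\omega t^{-1/4}$.

The right side of (3) equals $\frac12\sum_\omega E[\alpha_\omega\hat W''_{s,\omega}]$. By Hölder's inequality and (4), it is $O(n^22^{-s/4})$. Now sum over $s\ge N$. □

Next we truncate. Put $L=2\sqrt{\log(2+N/\kappa)}$ and $\xi=\sqrt2\exp(-L^2/4)$, so that $L\ge1$ and $N\xi\le\sqrt2\,\kappa$. Let $V_s$ be $\hat W_s$ with each coordinate clipped to $[-L,L]$, and let $R_s=\hat W_s-V_s$. We have $R_{s,\omega}^2\le(\hat W_{s,\omega}^2-L^2)_+$, so (4) gives

$$E\big[\exp\big((R'_{s,\omega})^2/4\big)-1\,\big|\,B\big]\le\xi.\tag{5}$$

Define

$$\phi_s=E\langle\hat M_s',V_s'\rangle,\qquad Y_s=SV_s-V_{s+1}(A,C),\qquad D_s=S\hat W_s-\hat W_{s+1}(A,C).$$

Since $E\langle\hat M_s'',V_s'\rangle=0$, we have $E\langle S\hat M_s,SV_s\rangle=\phi_s+\frac12E\langle\hat M_s',V_s''\rangle$. We also have $E\langle S\hat M_s,V_{s+1}(A,C)\rangle=\phi_{s+1}$. Substituting in (3),

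$$\Psi_{s+1}-\Psi_s=(\phi_{s+1}-\phi_s)+E\langle S\hat M_s,Y_s\rangle+\tfrac12E\langle\hat M_s',R_s''\rangle.\tag{6}$$

The first term telescopes. The next three lemmas control the other two.

### 5.2 What the Chain Remembers About a Step

For each transition choose a probability vector $\rho_0(x,y)$ on $\Omega$ with $\rho_{0,\omega}\ge|e_\omega|$. Define the probability vectors

$$\rho_s(A,B)=E\Big[\frac1t\sum_{\tau=0}^{t-1}\rho_0(Z_\tau,Z_{\tau+1})\,\Big|\,A,B\Big],\qquad\theta_s(B)=E[\rho_s(A,B)\mid B].$$

For a random vector $Y$ and a random probability vector $\pi$, write $\|Y\|_\pi^2=E\sum_\omega\pi_\omega Y_\omega^2$.

***Lemma* 2.** *There are $h_a\ge0$ with $\sum_ah_a\le\log n$ such that, whenever $Y$ depends only on the states at times $\le0$ and $\ge t$,*

$$|E\langle\hat M_s',Y\rangle|\le\sum_{a=0}^s2^{(a-s)/2}\sqrt{2h_a}\;\|Y\|_{\rho_a(Z_{t-2^a},B)} .$$

*Proof.* Let $i_j=I(Z_1;Z_j\mid Z_0)=H(Z_j\mid Z_0)-H(Z_{j-1}\mid Z_0)$. These numbers are nonnegative and sum to at most $\log n$. Let $h_a$ be their sum over the integers $2^{a-1}<j\le2^a$.

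Consider the step that starts at time $\tau=t-j$, where $1\le j\le t$. Given this transition, draw a coordinate $J$ from $\rho_0$. Then draw a sign $\zeta$ with mean $e_J/\rho_{0,J}$. By construction,

$$E\langle e(Z_\tau,Z_{\tau+1}),Y\rangle=E[\zeta Y_J].$$

Since $e$ is a forward difference, $\zeta$ is a fair coin given $J$ and $Z_{\le\tau}$. Let $\bar\zeta=E[\zeta\mid J,Z_{\le\tau},Z_{\ge t}]$. Pinsker's inequality, the chain rule and data processing give

$$E\bar\zeta^2\le2I(\zeta;Z_{\ge t}\mid J,Z_{\le\tau})\le2I(Z_{\tau+1};Z_{\ge t}\mid Z_{\le\tau})=2i_j .$$

Hence $|E[\zeta Y_J]|=|E[\bar\zeta Y_J]|\le\sqrt{2i_j}\,\|Y\|_{\rho_0(Z_\tau,Z_{\tau+1})}$.

By the Markov property, the squares of these last norms, summed over $j\le2^a$, equal $2^a\|Y\|^2_{\rho_a(Z_{t-2^a},B)}$. Also $E\langle\hat M_s',Y\rangle=t^{-1/2}E\langle M_t,Y\rangle$. The lemma follows by Cauchy–Schwarz on each dyadic range of $j$. □

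### 5.3 What the Chain Reveals About a Coordinate

Lemma 2 weights $Y$ by a function of both ends of an interval. Our bounds on $W$ hold when we condition only on the later end. We therefore need to exchange one weight for the other.

For random probability vectors let $d(\pi,\pi')^2=E\sum_\omega(\sqrt{\pi_\omega}-\sqrt{\pi'_\omega})^2$. This is a metric. By joint convexity, it does not increase when the same conditional expectation is applied to both arguments. If all $|Y_\omega|\le K$, then

$$\|Y\|_\pi\le\|Y\|_{\pi'}+K\,d(\pi,\pi').\tag{7}$$

***Lemma* 3.** *There are $g_s\ge0$ with $\sum_sg_s\le4\kappa$ such that, for all $a\le s$:*

1. $d(\theta_s(B),\theta_{s+1}(C))^2+d(\theta_s(C),\theta_{s+1}(C))^2\le2g_s$.
2. *If $\pi$ is $\rho_a(Z_{t-2^a},B)$ or $\rho_a(Z_{2t-2^a},C)$, then* $d(\pi,\theta_{s+1}(C))\le6\sum_{b=a}^s\sqrt{g_b}$.
3. $E\,\mathrm{KL}\big(\theta_a(B)\,\big\|\,E[\theta_a(B)\mid C]\big)\le2\sum_{b=a}^sg_b$.

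*Proof.* Write $\bar H(\pi)$ for the expected entropy of $\pi$. If $\bar\pi$ is a conditional expectation of $\pi$, then

$$\bar H(\bar\pi)-\bar H(\pi)=E\,\mathrm{KL}(\pi\|\bar\pi)\ge d(\pi,\bar\pi)^2.\tag{8}$$

The definitions give

$$\rho_{s+1}(A,C)=E\big[\tfrac12(\rho_s'+\rho_s'')\mid A,C\big],\qquad \theta_{s+1}(C)=E\big[\tfrac12(\theta_s(B)+\theta_s(C))\mid C\big].$$

We may regard each average of two terms as an expectation over a fair coin, so (8) applies to both. Set

$$g_s=\bar H(\rho_{s+1})-\bar H(\rho_s)+\bar H(\theta_{s+1})-\bar H(\theta_s).$$

Both sequences of entropies are nondecreasing and lie between $\bar H(\rho_0)$ and $H(E\rho_0)$. The difference between these two bounds is the mutual information between a transition and its coordinate $J$. This is at most $\min\{\log k,2\log n\}\le2\kappa$, so $\sum_s g_s\le4\kappa$. Item 1 follows from (8).

For item 2, (8) and the triangle inequality give $d(\rho_s',\rho_s'')\le2\sqrt{g_s}$. Let $\eta=E[\rho_s''\mid B]=E[\rho_s''\mid A,B]$. Conditioning on $(A,B)$ gives $d(\rho_s',\eta)\le2\sqrt{g_s}$, and conditioning on $B$ gives $d(\theta_s(B),\eta)\le2\sqrt{g_s}$. Hence

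$$d(\rho_s',\theta_s(B))\le4\sqrt{g_s}.$$

Use this at scale $a$ to pass from $\pi$ to $\theta_a$ at the later end of its interval. Then use item 1 and stationarity to raise the scale one step at a time, moving to the state $C$ in the last step. The step from scale $b$ costs at most $\sqrt{2g_b}$.

For item 3, let $P^*$ be the transition operator of the reversed chain. Then $\theta_{s+1}$ is the average of $(P^*)^j\theta_a$ over the multiples $j$ of $2^a$ in $[0,2t)$. The expected entropy of $(P^*)^j\theta_a$ is nondecreasing in $j$, and half of these $j$ are at least $t$. By concavity,

$$\bar H(\theta_{s+1})\ge\tfrac12\bar H(\theta_a)+\tfrac12\bar H((P^*)^t\theta_a).$$

So $\bar H((P^*)^t\theta_a)-\bar H(\theta_a)\le2\sum_{b=a}^sg_b$. By (8), this is item 3. □

### 5.4 The Variance Revealed at Each Scale

Each coordinate of $W_t/\sqrt t$ has variance at most $1$, and $D_s$ accounts for the part of it that belongs to scale $s$. The next lemma shows that the total over all scales stays small under the changing weights $\theta$.

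***Lemma* 4.** $\sum_s\|D_s\|^2_{\theta_{s+1}(C)}\le2+48\kappa$.

*Proof.* Fix a coordinate and omit it from the notation. Let

$$z_s(B)=E\big[\operatorname{Var}(W_t/\sqrt t\mid A,B)\,\big|\,B\big].$$

Then $0\le z_s\le E[W_t^2/t\mid B]\le1$.

Let $U$ be $B$ or $C$ according to an independent fair coin, and put $z=z_s(U)$ and $\theta=\theta_s(U)$. Let $\bar z$ and $\bar\theta$ be their conditional means given $C$, so that $\bar\theta=\theta_{s+1}(C)$. The law of total variance gives

$$z_{s+1}(C)=\bar z+E[D_s^2\mid C].\tag{9}$$

Let $F(v)=3v-v^2$. On $[0,1]$ we have $0\le F\le2$ and $1\le F'\le3$. Expanding $F$ around $\bar z$,

$$E[\theta F(z)\mid C]=\bar\theta F(\bar z)+E\big[F'(\bar z)(\theta-\bar\theta)(z-\bar z)-\theta(z-\bar z)^2\,\big|\,C\big].$$

Put $\Delta=|\sqrt\theta-\sqrt{\bar\theta}|$. Then $|\theta-\bar\theta|\le2\Delta\sqrt\theta+\Delta^2$. The expression inside the last expectation is therefore at most

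$$6\Delta\sqrt\theta\,|z-\bar z|+3\Delta^2-\theta(z-\bar z)^2\le12\Delta^2 .$$

Together with (9) and $F'\ge1$, this gives

$$\bar\theta\,E[D_s^2\mid C]\le\bar\theta F(z_{s+1}(C))-E[\theta F(z)\mid C]+12E[\Delta^2\mid C].$$

Now sum over the coordinates and take expectations. Let $\Pi_s=E\sum_\omega\theta_{s,\omega}(B)F(z_{s,\omega}(B))$, which lies in $[0,2]$. By item 1 of Lemma 3,

$$\|D_s\|^2_{\theta_{s+1}(C)}\le\Pi_{s+1}-\Pi_s+12g_s .$$

Summing over $s$ proves the lemma. □

### 5.5 Summing the Scales

Write $y_s=\|D_s\|_{\theta_{s+1}(C)}$. We bound the two remaining terms of (6).

**The term with $Y_s$.** We have $Y_s=D_s-SR_s+R_{s+1}(A,C)$. By (5) and the Markov property, each coordinate of $R_s'$, $R_s''$ and $R_{s+1}(A,C)$ has second moment at most $4\xi$ given $C$. Hence $\|Y_s\|_{\theta_{s+1}(C)}\lesssim y_s+\sqrt\xi$.

The coordinates of $Y_s$ are bounded by $3L$. For either weight $\pi$ in item 2 of Lemma 3, inequality (7) therefore gives

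$$\|Y_s\|_\pi\lesssim y_s+\sqrt\xi+L\sum_{b=a}^s\sqrt{g_b}.\tag{10}$$

**The term with $R_s''$.** Since $R_s''$ depends only on $B$ and $C$, its norm with weight $\rho_a(Z_{t-2^a},B)$ equals its norm with weight $\theta_a(B)$. For probability vectors $\pi,\pi'$ and any vector $v$, Fenchel's inequality gives

$$\sum_\omega\pi_\omega v_\omega\le\mathrm{KL}(\pi\|\pi')+\sum_\omega\pi'_\omega(\exp v_\omega-1).$$

Take $\pi=\theta_a(B)$, $\pi'=E[\pi\mid C]$ and $v_\omega=(R''_{s,\omega})^2/4$. Item 3 of Lemma 3 and (5) give

$$\|R_s''\|^2_{\theta_a(B)}\le8\sum_{b=a}^sg_b+4\xi .$$

So this norm is also bounded by the right side of (10).

**The total.** Apply Lemma 2 to $\hat M_s'$ and, after a shift of time by $t$, to $\hat M_s''$. The same lemma gives $|\phi_s|\lesssim L\sqrt{\log n}$ for every $s$. Summing (6) over $s<N$, and using $|\Psi_0|\le1$, we get

$$|\Psi_N|\lesssim L\sqrt{\log n}+\sum_{s<N}\sum_{a=0}^s2^{(a-s)/2}\sqrt{h_a}\Big(y_s+\sqrt\xi+L\sum_{b=a}^s\sqrt{g_b}\Big).$$

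Fix the differences $s-a$ and $s-b$, and apply Cauchy–Schwarz in $s$. Since $\sum_j(j+1)2^{-j/2}$ converges,

$$|\Psi_N|\lesssim\sqrt{\log n}\,\Big(L+\Big(\sum_sy_s^2\Big)^{1/2}+\sqrt{N\xi}+L\Big(\sum_sg_s\Big)^{1/2}\Big)\lesssim L\sqrt{\kappa\log n}\lesssim\Phi(n,k).$$

Lemma 1 now gives $|\operatorname{Cov}(e,w)|\lesssim\Phi(n,k)$. This proves Proposition 2 for unit weights. □

## 6 Problems with a Low Robustness Level

The hard problems have the form of Dana's. An answer is a string $x\in\{\pm1\}^m$, and the only lies we need misreport one component. Let $x^l$ denote $x$ with entry $l$ flipped.

***Definition* 3.** *Points $a_x\in\mathbb R^K$ and perturbations $v_{x,l}\in\mathbb R^K$ are balanced if, for all $x$ and $l$,*

$$v_{x^l,l}=-v_{x,l}\qquad\text{and}\qquad\sum_lv_{x,l}=\tfrac12\sum_l(a_{x^l}-a_x).$$

When $m\ge2$ and both families are invariant under $x\mapsto-x$, we may treat $x$ and $-x$ as one answer.

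***Proposition* 3.** *Suppose that in a balanced system, the points of distinct answers are at distance at least $D$, and all $\|v_{x,l}\|\le2$. Then for every $n\ge2^m$ and $k\ge2K$ there is a problem with $\delta>0$ and $\epsilon^*\le8\delta/D$.*

*Proof.* Add points, keeping all distances at least $D$, until there are $n$ answers. For a small $\eta>0$ set

$$p_x=\frac1{2Kn}\big(\mathbf 1+\eta a_x,\ \mathbf 1-\eta a_x\big),$$

and give any remaining outcomes probability zero. Write $\|(b,-b)\|=\iota\|b\|$, where $\iota$ is $1$ for $L_\infty$ and $2$ for $L_1$. Let $R=\max_x\|a_x\|$, and take $\eta\iota R\le1$.

With $h=1-2t$, the vector $2Kn\,((1-t)p_x-tp_y)$ equals $h\mathbf 1+\eta(b,-b)$, where $b=\frac12(a_x-a_y)+\frac h2(a_x+a_y)$. The norm is invariant under swapping the two halves, so the norm of this vector is at least that of either summand. It is therefore at least

$$\max\{|h|,\ \eta\iota D/2-|h|\}\ge\eta\iota D/4 .$$

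Thus $\delta\ge\eta\iota D/(8Kn)$.

Let $q_{x,l}$ be $p_x$ with $a_x$ replaced by $a_x+v_{x,l}$. For small $\eta$, substituting this one column gives a distribution at distance at most $\eta\iota/(Kn)$ from $p$. A scheme that is robust at this distance has $\langle u_x-u_{x^l},q_{x,l}\rangle>0$ for all strings $x$ and all $l$.

Sum these inequalities. The coefficient of $u_x$ is $\sum_l(q_{x,l}-q_{x^l,l})$, which vanishes by balance. This contradiction gives $\epsilon^*\le\eta\iota/(Kn)$. □

*Proof of Theorem 1(b).* Let $m=rs\ge2$ with $s$ odd, and split the $m$ positions into $r$ blocks of size $s$. Define

$$\varphi(z)=\prod_{\text{blocks }G}\big(1+\operatorname{Maj}(z_G)\big),\qquad z\in\{\pm1\}^m,$$

where majority takes the values $\pm1$. Then $0\le\varphi\le2^r$ and $E\varphi=1$ for uniform $z$. Each first-degree Fourier coefficient of $\varphi$ equals

$$\mu=E|z_1+\dots+z_s|/s,$$

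and $1/\sqrt{2s}\le\mu\le1$ by Khintchine's inequality.

Each construction below involves $2^{O(m)}$ functions of $z$ that are bounded by $2^{r+1}$ in absolute value. By Hoeffding's inequality and a union bound, there is a multiset $\mathcal Z$ of $O(4^rm^2)$ strings on which each of these functions has an average within $\mu/4$ of its mean. The coordinates will be the pairs $(z,j)\in\mathcal Z\times\{1,\dots,m\}$, so $K=O(4^rm^3)$.

We write $xz$ for the entrywise product and $\chi_T$ for the Fourier characters [17]. Balance will follow from the identity

$$\tfrac12\sum_l\big(\chi_T(x^l)-\chi_T(x)\big)=-|T|\,\chi_T(x).\tag{11}$$

**The $L_\infty$ norm.** Identify $x$ with $-x$, and set

$$a_x(z,j)=x_j\langle z,x\rangle,\qquad v_{x,l}(z,j)=-2z_lx_lx_j\,\mathbf 1[l\ne j].$$

The system is balanced by (11), and $\|v_{x,l}\|_\infty\le2$.

Let $y\ne\pm x$. After possibly negating $y$, the two strings differ in at least $m/2$ positions and agree in some position $j$. The function $\varphi(xz)\langle z,x-y\rangle/m$ has mean at least $\mu$, so its average on $\mathcal Z$ is at least $3\mu/4$. The average of $\varphi(xz)$ on $\mathcal Z$ is at most $5/4$. Hence some $z\in\mathcal Z$ has $\langle z,x-y\rangle\ge\mu m/2$. The coordinate $(z,j)$ shows that $\|a_x-a_y\|_\infty\ge\mu m/2$.

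**The $L_1$ norm.** Let $\varphi_j$ be $\varphi$ averaged over its $j$th variable, and let

$$\psi_j=\sum_T\frac{\widehat{\varphi_j}(T)}{1+|T|}\chi_T=\int_0^1\sum_T\varrho^{|T|}\,\widehat{\varphi_j}(T)\chi_T\;d\varrho .$$

The integrand is the noise operator applied to $\varphi_j$, so $0\le\psi_j\le2^r$. Set

$$a_x(z,j)=\frac{x_j\psi_j(xz)}{|\mathcal Z|},\qquad v_{x,l}(z,j)=-\frac{x_j\varphi_j(xz)}{|\mathcal Z|}\,\mathbf 1[l=j].$$

The function $\varphi_j$ does not depend on its $j$th variable. This gives the first balance condition, and (11) applied to the sets $T\cup\{j\}$ gives the second. The average of $\varphi_l(xz)$ on $\mathcal Z$ is at most $5/4$, so $\|v_{x,l}\|_1\le2$.

For $x\ne y$ and any $j$, consider $x_j\psi_j(xz)-y_j\psi_j(yz)$ as a function of $z$. If $x_j\ne y_j$, its constant coefficient has absolute value $2$. Otherwise some $i\ne j$ has $x_i\ne y_i$, and the coefficient of $z_i$ has absolute value $\mu$. In both cases the absolute value of the function has mean at least $\mu$, and so has average at least $\mu/2$ on $\mathcal Z$. Summing over $j$ gives $\|a_x-a_y\|_1\ge\mu m/2$.

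**The parameters.** For both norms, Proposition 3 gives

$$\epsilon^*\le\frac{16\,\delta}{\mu m}\lesssim\frac{\delta}{\sqrt{mr}} .$$

Take $r=\max\{1,\lfloor\kappa/12\rfloor\}$, and let $s$ be the largest odd integer with $rs\le\log_2n$. Then $mr\gtrsim\kappa\log n$. Since $k\ge(\log n)^4$, we have $m^3\lesssim k^{3/4}$. Also $4^r\lesssim k^{1/8}$. Hence $2K\le k$ once $n$ exceeds an absolute constant. For smaller $n$, the claim follows from Proposition 1 applied to any problem with $\delta>0$. □

## 7 Conclusions

The pairwise margin determines the robustness level of an elicitation problem up to a small factor. For $L_\infty$ and $L_1$ errors and $k\ge(\log n)^4$, the worst case of this factor is $\sqrt{\log n\cdot\log\min\{n,k\}}$, to within $O(\sqrt{\log\log n})$. When $k$ is at least a fixed power of $n$, the two bounds agree up to a constant.

Three questions remain. The gap between the bounds enters through the truncation level $L$, and we do not know whether it can be closed. Our lower bound is not shown to be tight for $k<(\log n)^4$. Finally, the theorem does not bound the size of the payments needed to induce a given amount of effort.

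## A Reducing to Unit Weights

**Proposition:** The unit-weight case of Proposition 2 implies the general case.

*Proof.* We first restrict attention to states of comparable probability. We then replace each large step by a random walk with small steps.

**1. States of very different probability barely interact.** Let $e^x$ be $e$ restricted to the transitions that leave $x$, and let $w^y$ be $w$ restricted to those that enter $y$. These are still a forward and a backward difference.

Apply (1) with cycles at $x$. Each cycle has one step that leaves $x$, and on average $\nu_y/\nu_x$ steps that enter $y$. So $|\operatorname{Cov}(e^x,w^y)|\le\lambda_x\lambda_y\nu_y$. Cycles at $y$ give the same bound with $\nu_x$ in place of $\nu_y$.

Put $m_x=\nu_x\lambda_x^2$, and group the states into the classes $G_i=\{x:n^{-2i-2}<\nu_x\le n^{-2i}\}$. If the classes of $x$ and $y$ differ by at least two, then

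$$|\operatorname{Cov}(e^x,w^y)|\le\lambda_x\lambda_y\min\{\nu_x,\nu_y\}\le\sqrt{m_xm_y}/n .$$

All such pairs together contribute at most $\sum_xm_x$.

Now fix $i,i'$ with $|i-i'|\le1$ and both classes nonempty, and put $G=G_i\cup G_{i'}$. Restrict $e$ to the transitions that leave $G_i$, and $w$ to those that enter $G_{i'}$. Each state lies in $G$ for at most five pairs $(i,i')$, so it suffices to prove

$$|\operatorname{Cov}(e,w)|\lesssim\Phi(n,k)\sum_{x\in G}m_x.\tag{12}$$

Scale $\lambda,e,w$ by a common factor so that $\sum_{x\in G}m_x=\nu(G)$. Every $x\in G$ has $\nu_x/\nu(G)\ge n^{-5}$. Hence $v_x=\lceil\lambda_x\rceil\le n^3$.

**2. A chain with small steps.** Cut the trajectory at its visits to $G$. The *type* of a piece consists of its first and last transitions, so there are at most $n^4$ types. A type $a$ determines the start $x$ and the end $y$ of the piece. It also determines the sums $e_a$ and $w_a$ along the piece, which satisfy $\|e_a\|_1\le v_x$ and $\|w_a\|_\infty\le v_y$.

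Let $F_a$ be the long-run fraction of pieces that have type $a$, and keep the types with $F_a>0$. For every $x\in G$,

$$\sum_{a\text{ starts at }x}F_ae_a=0,\qquad\sum_{a\text{ ends at }x}F_aw_a=0.\tag{13}$$

For each type, join $x$ to $y$ by a path of new states, made of two legs that meet at a middle state.

- The first leg has links $j=0,\dots,v_x-1$, counted from $x$. Link $j$ carries flow $F_a(v_x-j)$ toward $y$ and flow $F_a(v_x-j-1)$ back. On these two transitions set $\tilde e=e_a/v_x$ and $\tilde e=-e_a/v_x$ respectively, and $\tilde w=0$.
- The second leg has links $j=0,\dots,v_y-1$, counted from $y$. Link $j$ carries flow $F_a(v_y-j)$ toward $y$ and flow $F_a(v_y-j-1)$ back. On these set $\tilde w=w_a/v_y$ and $\tilde w=-w_a/v_y$ respectively, and $\tilde e=0$.

Every link has net flow $F_a$, so these flows form a circulation. Using $v_x^2\le2\lambda_x^2+2$, its total is

$$\Lambda=\sum_aF_a(v_x^2+v_y^2)\le8 .$$

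Dividing by $\Lambda$ gives a stationary irreducible chain on at most $n^9$ states.

At an interior state of a first leg, the two outgoing flows are equal. At an interior state of a second leg, the two incoming flows are equal. A middle state is left only along its second leg and entered only along its first. These facts and (13) show that $\tilde e$ is a forward difference and $\tilde w$ is a backward difference. Both obey the unit bounds, so Section 5 gives

$$|\operatorname{Cov}(\tilde e,\tilde w)|\lesssim\Phi(n^9,k)\lesssim\Phi(n,k).$$

**3. Comparing the two chains.** An excursion from $x\in G$ that does not pass a middle state returns to $x$ with both sums equal to zero. The new chain enters the first leg of type $a$ with probability proportional to $F_av_x$. It then performs a symmetric walk and reaches the middle with probability $1/v_x$. In that case it goes on to $y$, having accumulated exactly $e_a$ and $w_a$.

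The sequence of completed paths therefore has the same transition law, and the same sums, as the sequence of pieces of the original chain. Cut both trajectories after each occurrence of one fixed type $a$. These cuts have rate $\nu(G)F_a$ in the original chain and rate $F_a/\Lambda$ in the new one. By (1),

$$\operatorname{Cov}(e,w)=\nu(G)\,\Lambda\,\operatorname{Cov}(\tilde e,\tilde w),$$

which proves (12). □
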